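# Consumer Choice Can Redistribute Wages in Arbitrarily Large Closed Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to decide whether consumer choice can redistribute wages when each household, rather than each labor class, acts for itself. We use the Simple Closed Model of Deshpande and Sohoni, with positive true utilities and a positive, full-rank technology that allows full employment. Each class is split into $N$ self-interested households, each free to report any linear utility. An outcome is *self-enforcing* if the reports determine wages uniquely and no household gains by changing its report, whichever market equilibrium follows.

Our main result is a folk theorem. For every $c\ge1$ and $\varepsilon>0$, there is an open set of economies with $3c+2$ classes whose competitive wages are unique, and in which, for all large $N$, every division of the wage bill among $c+1$ designated classes is within $\varepsilon$ of a self-enforcing outcome. On an open set of three-class economies, the share of one class rises from below $\varepsilon$ to above $1-\varepsilon$. Two converses show what is needed. With two classes and a technology in general position, every large-population limit with positive wages is competitive. With identical tastes, as many goods as classes and $N$ large, every self-enforcing outcome with positive wages is competitive.

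## 1 Introduction

Wage-earners are often urged to spend in ways that support their own wages. Deshpande and Sohoni [4] gave this advice a mathematical form. Their *Simple Closed Model* (SCM) couples a Fisher market to a production program whose dual variables are wages. In their *consumer choice game* (CCG), each labor class reports a utility vector, and their examples show that a class can profit by misreporting. They propose consumer choice as a means of redistribution, and they leave the existence of Nash equilibria in general markets open.

The proposal faces a standard objection. A class consists of many households. A household that buys an inferior good bears the whole loss, while any rise in wages is shared. It should therefore free-ride [10], and wages in a large economy should return to their competitive level.

This paper shows that the objection can fail completely. We construct open sets of economies in which, at every sufficiently large population, almost the whole wage bill can be reassigned in an exact Nash equilibrium. Every household is selfish and strategic, and all reports are close to the truth. We also show that, in general position and with positive wages, three classes is the least number for which redistribution survives in the limit.

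There is a large literature on the disappearance of manipulation in large markets. Roberts and Postlewaite [12] and Jackson and Manelli [7] establish it under regularity or continuity hypotheses, and Azevedo and Budish [2] under uncertainty about the reports of others. Cole and Tao [3] prove near-efficiency for large Fisher markets with gross substitutes. Models of ethical consumption, such as [6], obtain an effect by giving consumers moral preferences.

The closest work concerns the exceptions. Wilson [15] and Otani and Sicilian [11] show that non-competitive equilibria can persist when traders may design whole demand schedules. K. Roberts [13] connects non-competitive limits of monopolistic competition with critical equilibria. We take from them the idea that a small trader matters when aggregate demand barely responds to price. Here, however, a report is a single linear function, and the economy is not placed at a critical point. The households produce the unresponsive demand themselves, through the class composition of the buyers of a good. The Stolper–Samuelson effect [8, 14] then makes leaving that group costly.

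The paper is organized as follows. Section 2 sets up the game among households. In Section 3, we show that self-enforcing outcomes do not exist when each class is one player, and do exist when classes are large. Section 4 introduces consumer campaigns and gives conditions under which they enforce themselves. Section 5 contains the folk theorem and the three-class theorem, and Section 6 the two converses. Section 7 concludes. The longer proofs are in the appendices.

## 2 The SCM model with households

### 2.1 The basic notation and assumptions

- There are $m\ge2$ labor classes and $n$ goods. A unit of good $j$ needs $T_{ij}>0$ units of labor of class $i$.
- Each class has $N$ households, each with one unit of labor. Any labor vector $Y$ of [4] reduces to this case by rescaling the rows of $T$.
- The matrix $T$ has rank $m$, and $Tq=\mathbf 1$ for some $q>0$, which we fix. The economy is *square* if $n=m$.
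- Households of class $i$ have the true utility vector $u_i>0$. The pay-off from a bundle $x$ is $u_i\cdot x$.
- Household $a$ may report any nonzero vector $r_a\ge0$.

At prices $p$, a good is *best* for a vector $v$ if it maximizes $v_j/p_j$. We speak of a household's *truly best* and *reported-best* goods.

### 2.2 Equilibrium in SCM

A *market equilibrium* for given reports consists of wages $w\ge0$, $w\ne0$, and bundles $X=(x_a)$ such that:

1. at prices $p=wT$, every household spends its wage on reported-best goods;
2. $T\sum_a x_a\le N\mathbf 1$.

Adding the budgets shows that a class with a positive wage is fully employed. In a square economy with positive wages, output is therefore $Nq$. Wages matter only up to scale. When they sum to one, we call them *wage shares*.

For $N=1$, this is the SM equilibrium of [4], with unproduced goods priced at cost. A *competitive equilibrium* is a market equilibrium for $N=1$ and truthful reports.

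Since $T>0$, prices are bounded away from zero on the wage simplex. The usual Kakutani argument gives existence, even if households own unequal amounts of labor. Equilibria also have a closed graph in the data.

### 2.3 The consumer choice game

**Definition 2.1.** A profile of reports together with a market equilibrium $(w,X)$ is a *self-enforcing outcome* if:

1. all market equilibria for these reports have the same wage shares;
2. no household $a$ obtains more than its pay-off from $x_a$ in any market equilibrium of any profile that differs from this one at most in $r_a$.

A deviator may thus pick the equilibrium it likes most, so no punishment is built into the selection of equilibria. The reports may leave ties in the allocation, but every household weakly prefers $X$ to every other resolution of them. This is the conflict-free requirement of Adsul et al. [1].

A household that reports the price vector is indifferent among all goods. It can therefore bring about any wages and feasible allocation in which all incomes are spent and the *other* households buy reported-best goods. We use this fact throughout.

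## 3 Existence of Self-Enforcing Outcomes

Let $N_1$ be the least integer with $N_1q_jT_{ij}>1$ for all $i,j$. A household of class $i$ can afford at most $1/T_{ij}$ units of good $j$. Hence $x_{aj}<Nq_j$ whenever $N\ge N_1$.

The next lemma confines prices. Its proof uses the projection familiar from tropical convexity [5].

**Lemma 3.1.** *Let $B\subseteq\{wT:w\ge0,\ w\ne0\}$ be closed under positive scaling and coordinatewise maximum. Suppose that all households report vectors in $B$, or that $N\ge N_1$ and all but one do. Then every market equilibrium has $p\in B$.*

*Proof.* For each household $b$ reporting in $B$, let $\lambda_b=\min_j p_j/r_{bj}$. Put $\hat p=\max_b\lambda_br_b\in B$, and write $\hat p=\hat wT$ with $\hat w\ge 0$. Then $\hat p\le p$, with equality on every good that one of these households buys.

Let $z=\sum_b x_b$ be total output. Since all income is spent, $p\cdot z=Np\cdot q$. Since $Tz\le N\mathbf 1$, we have $\hat p\cdot z\le N\hat p\cdot q$. Therefore
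$$(p-\hat p)\cdot Nq\le(p-\hat p)\cdot z=(p-\hat p)\cdot x_a,$$
where $x_a$ is the bundle of the exceptional household, or zero if there is none. As $x_a<Nq$ in every coordinate, $p=\hat p$. ∎

**Theorem 3.2.** *For $N=1$, there is no self-enforcing outcome. For $N\ge N_1$, every competitive equilibrium, replicated $N$ times, is part of a self-enforcing outcome.*

*Proof.* Let $N=1$. Class $i$ can bring about $w=e_i$ and consume any $z\ge0$ with $Tz\le\mathbf 1$ and $(Tz)_i=1$. If some class has zero wage, it gains by taking $z=q$. Otherwise all classes consume and are fully employed, and any one of them gains by taking the whole output.

Let $N\ge N_1$, and let everyone report the competitive price vector $p$, as in [9]. Apply Lemma 3.1 to the ray through $p$. No household can change prices, and prices determine wages because $T$ has rank $m$. Each household already buys truly best goods. ∎

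The question is whether any other wages are self-enforcing when $N$ is large.

## 4 The Structure of a Consumer Campaign

Consider a square economy. Call goods $1,\dots,c$ *campaign goods*, where $c<n$, and call the rest *ordinary*. Fix prices $\bar p$ for the ordinary goods. Campaign prices $P\in\mathbb R^c$ then determine
$$p(P)=(P,\bar p),\qquad W(P)=p(P)T^{-1}.$$
Each wage $W_i$ is an affine function of $P$.

A campaign forms disjoint *blocs* of households, one for each campaign good. Bloc $g$ has $n_{gi}$ members from class $i$ and is meant to buy only good $g$. All other households are *outsiders*. The excess of the bloc's income over the revenue of its good is
$$E_g(P)=\sum_i n_{gi}W_i(P)-Nq_gP_g. \tag{1}$$
Both terms in Eq. (1) have order $N$. We will choose the blocs so that these terms cancel *as functions of $P$*, up to a remainder of bounded slope.

Fix a target $P^*$ and a box $\Pi=\{P^*-d:d\in[0,h]^c\}$ with $h>0$. For a member of bloc $g$ from class $i$, define the *premium* and the *stake* by
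$$\pi_{ig}=\max_{P\in\Pi}\ \max_{j\ne g}\ \frac{u_{ij}/p_j(P)}{u_{ig}/P_g}-1,\qquad S_{ig}=\frac{\partial W_i}{\partial P_g}-\frac{W_i(P^*)}{P^*_g}.$$
The premium bounds what the member could gain by spending elsewhere. The stake measures how its wage, in units of good $g$, responds to $P_g$. Either may be negative.

**Theorem 4.1.** *Let the economy be square and $N\ge N_1$. Suppose that, for some $K>0$ and $\rho\in[0,\frac12]$:*

- **(C1)** *$0<W_i(P)<Kh/2$ for all $i$ and all $P\in\Pi$.*
- **(C2)** *$|E_g(P^*-d)-Kd_g|\le\rho K\|d\|_\infty$ for all $g$ and $d$.*
- **(C3)** *At $p(P^*)$, the outsiders can buy the amounts $Nq_j$ of all ordinary goods, each spending its whole wage on truly best goods.*
- **(C4)** *Whenever $n_{gi}>0$, we have $K\pi_{ig}+\rho\,(K|\pi_{ig}|+\|\nabla W_i\|_1)\le S_{ig}$.*

*Then there is a self-enforcing outcome with wages $W(P^*)$, in which every report has the form $p(P)$ with $P\in\Pi$.*

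*Proof.* Outsiders report $p(P^*-h\mathbf 1)$. Members of bloc $g$ report the same vector with coordinate $g$ raised to $P_g^*$. By (C2), $E(P^*)=0$. Giving good $g$ to bloc $g$, and the ordinary goods to the outsiders as in (C3), is therefore a market equilibrium.

Now let one household $a$ report anything, and take any resulting market equilibrium. The positive multiples of the vectors $p(P)$, $P\in\Pi$, are closed under coordinatewise maximum. By (C1) and Lemma 3.1, prices are, after scaling, $p(P)$ with $P=P^*-d\in\Pi$. Wages are positive, so output is $Nq$.

If $d_g>0$, every member of bloc $g$ other than $a$ buys only good $g$. If moreover $a$ is not in bloc $g$, then $E_g(P)\le0$. By (C2),
$$d_g\le\rho\|d\|_\infty\quad\text{for every bloc $g$ that does not contain $a$.} \tag{2}$$
With no deviator, Eq. (2) holds for all blocs and forces $d=0$. This proves that wages are unique. If $a$ is an outsider, again $d=0$, and $a$ cannot gain by (C3).

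Suppose finally that $a$ belongs to class $i$ and bloc $g$, and spends $\delta$ on goods other than $g$. By Eq. (2), $\|d\|_\infty=d_g$. If $d_g>0$, the bloc spends all but $\delta$ of its income on $g$, so $E_g(P)\le\delta$. Thus, whether or not $d_g>0$,
$$(1-\rho)Kd_g\le\delta\le W_i(P)<Kh/2.$$
Hence $d_g<h$, and nobody outside the bloc buys $g$. This gives $\delta\le E_g(P)\le(1+\rho)Kd_g$.

The pay-off of $a$ is at most $u_{ig}\,(W_i(P)+\delta\pi_{ig})/P_g$. Using Eq. (2), the two bounds on $\delta$, and then (C4),
$$
\begin{aligned}
W_i(P)+\delta\pi_{ig}
&\le W_i(P^*)+d_g\Big(-\frac{\partial W_i}{\partial P_g}+\rho\|\nabla W_i\|_1+K\pi_{ig}+\rho K|\pi_{ig}|\Big)\\
&\le W_i(P^*)\Big(1-\frac{d_g}{P_g^*}\Big)=W_i(P^*)\,\frac{P_g}{P_g^*}.
\end{aligned}
$$
So $a$ obtains at most $u_{ig}W_i(P^*)/P^*_g$, its original pay-off. ∎

A defector who diverts $\delta$ lowers the price by about $\delta/K$. If $K$ does not grow with $N$, this effect survives in any population.

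## 5 Wage Distributions associated with CCG

### 5.1 The folk theorem

**Theorem 5.1.** *Let $c\ge1$ and $\varepsilon>0$. There is a nonempty open set of square economies with $3c+2$ classes, among them classes $0,1,\dots,c$, each of which has the following properties.*

1. *Competitive wage shares are unique, and the share of class $0$ exceeds $1-\varepsilon$.*
2. *There is an $N_0$ such that, for every $N\ge N_0$ and every probability vector $\sigma$ supported on classes $0,\dots,c$, some self-enforcing outcome gives each class $i$ a wage share within $\varepsilon$ of $\sigma_i$.*
3. *In this outcome, each household of class $i$ has a pay-off within $\varepsilon$ of $\sigma_i$. Every reported utility is within a factor $1+\varepsilon$ of the true one.*

*Proof.* See Appendix A.2. ∎

The economy is fixed before $N$ and $\sigma$ are chosen. The set is open in the technology and the true utilities jointly, so no coincidence in the data is needed.

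### 5.2 Three classes

**Theorem 5.2.** *For every $\varepsilon>0$, there is a nonempty open set of economies with three classes and three goods, each of which has the following properties.*

1. *Competitive wage shares are unique, and the share of class $1$ is below $\varepsilon$.*
2. *For all large $N$, there is a self-enforcing outcome in which the share of class $1$ exceeds $1-\varepsilon$. The wage shares of these outcomes converge to a positive vector.*

*Proof.* See Appendix A.3. ∎

### 5.3 Illustration

We describe the economy behind Theorem 5.2. Let $\gamma$ be small, let $f=\gamma/2$, and let $\eta$ be much smaller than $\gamma$. Good 1 is the campaign good, with $q_1=f$. At prices $(P,1,1)$, where $P=1+\eta y$, the wages are
$$W_1=y,\qquad W_2=f(P-y),\qquad W_3=(1-f)(1-y). \tag{3}$$
Class 2 likes good 1, and finds it best as long as $y\le1-\gamma$. The other classes find it best only if $y\le\gamma$. Competition gives $y=\gamma$.

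Observe that $fW_1+W_2=q_1P$ for every $P$. Form a bloc from all of class 2 and about $fN-1/\eta$ households of class 1. Its excess income has slope about $-1/\eta^2$, whatever $N$ is.

Take the target $y=1-2\gamma$. A member from class 1 who diverts $\delta$ gains about $(1-3\gamma)\eta\delta$ by buying a better good. It also lowers $P$ by about $\eta^2\delta$, and so lowers its own wage by about $\eta\delta$. A member from class 2 would gain $f\eta\delta$ in wages, but lose $\gamma\eta\delta$ by giving up a good it likes. Neither defects.

## 6 The role of classes and tastes

The illustration uses three classes whose tastes differ. The next two results show that both features matter.

**Theorem 6.1.** *Let $m=2$, and suppose that no two of the columns of $T$ and the vector $\mathbf 1$ are proportional. Take self-enforcing outcomes with $N\to\infty$ whose wage shares and class-average bundles converge. If both limiting wages are positive, the limit is a competitive equilibrium.*

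*Proof.* See Appendix B.1. ∎

Together with Theorem 3.2, this identifies the limits with positive wages exactly, for any number of goods.

**Theorem 6.2.** *Let the economy be square, let all classes have the same true utility vector $u$, and let $N\ge N_1$. Every self-enforcing outcome with positive wages has prices proportional to $u$, and hence competitive wages.*

*Proof.* See Appendix B.2. ∎

## 7 Conclusion

Redistribution through consumer choice can be sustained without altruism or class discipline. A bloc whose income follows the revenue of the good it buys leaves each member with a price impact that does not shrink as the population grows. With three classes this can move nearly the whole wage bill. In the economies of Theorem 5.1, technology and tastes leave its division essentially undetermined.

These are results about particular open sets of economies. Their goods use labor in similar proportions, so small changes in prices cause large changes in wages. We have not characterized the economies in which campaigns succeed. We have also not treated joint deviations, the formation of blocs, or two-class limits in which a wage vanishes.

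***Keywords—*** wages, consumer choice, large markets, Nash equilibrium, free-riding, Fisher markets

## A Section 5 details

### A.1 Two lemmas

The first lemma produces a technology with prescribed wage functions.

**Lemma A.1.** *Fix $q\in\mathbb R^m_{>0}$ and $\ell_1,\dots,\ell_c\in\mathbb R^m$, with $c<m$. For all small $\eta>0$ the following holds. Let $W$ be an affine function of $y\in\mathbb R^c$ with*
$$W\cdot\ell_g=y_g\quad(g\le c),\qquad W\cdot\mathbf 1=\sum_j q_j+\eta\sum_{g\le c}q_gy_g.$$
*Then there is an invertible $T>0$ with $Tq=\mathbf 1$ and $WT=(\mathbf 1+\eta y,\mathbf 1)$ for all $y$.*

*Proof.* Put $t_0=(\mathbf 1-\eta\sum_gq_g\ell_g)/\sum_jq_j$, so that $W\cdot t_0=1$. The values of $W$ thus span a space of dimension $c+1$. Its orthogonal complement $V$ has dimension $m-c-1$. Choose $v_{c+1},\dots,v_m$ spanning $V$, of norm at most one, with $\sum_{j>c}q_jv_j=0$.

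Let column $g\le c$ of $T$ be $t_0+\eta\ell_g$, and let column $j>c$ be $t_0+\eta v_j$. Both identities follow by substitution, and $T>0$ for small $\eta$. The column space contains $t_0$, hence also $V$ and every $\ell_g$. These span $\mathbb R^m$. ∎

Both constructions single out an *anchor* class $A$, an ordinary good $*$ called the *staple*, and a *fan* class $F_g$ for each campaign good $g$. Put $j(F_g)=g$, and put $j(i)=*$ for every other class $i$.

**Lemma A.2.** *In a square economy, suppose that $j(i)$ is truly best for each class $i$ at the prices $u_A$. Consider a competitive equilibrium with positive wages, in which the staple is truly best for $A$ and $w_{F_g}<q_gp_g$ for every $g$. Then $p$ is proportional to $u_A$.*

*Proof.* Scale prices so that $p_*=u_{A*}$. Then $p\ge u_A$. Let $J=\{j:p_j>u_{Aj}\}$. A class with $j(i)\notin J$ buys nothing in $J$. So the only buyers of goods in $J$ are the fans $F_g$ with $g\in J$. If $J\ne\emptyset$, their income is less than the value of these goods, a contradiction. ∎

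### A.2 Proof of Theorem 5.1

We choose, in order, a small $\gamma$ depending on $c$ and $\varepsilon$, a small $\eta$, a neighborhood of a base economy, and $N_0$.

**The base economy.** The classes are $0,\dots,c$, the *organizers* $s_0,\dots,s_c$, and the fans $F_1,\dots,F_c$. Class $0$ is the anchor. Each campaign good has $q_g=\gamma$. The $2c+2$ ordinary goods have total supply $Q=1+(c+2)(c+3)\gamma$, of which the goods other than the staple make up $\gamma$.

Write $P=\mathbf 1+\eta y$, $y_0=1$, $y_{c+1}=0$ and $f=\gamma/(c+2)^2$. Define
$$
\begin{aligned}
W_{s_i}&=\gamma\Big(y_i+\sum_{l=0}^c y_l\Big)\quad(0\le i\le c), & H&=\sum_{i=0}^cW_{s_i}=\gamma(c+2)\sum_{l=0}^cy_l,\\
W_i&=y_i-y_{i+1}+\gamma\quad(1\le i\le c), & W_{F_g}&=\gamma P_g-fH,\\
W_0&=Q-y_1-c\gamma-(1-cf)H.
\end{aligned}
$$
The wages sum to $Q+\gamma\sum_gP_g$, and $y_g=(W_{s_g}-H/(c+2))/\gamma$. Lemma A.1 therefore gives a technology with these wages at prices $(P,\mathbf 1)$.

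On the simplex $D=\{1\ge y_1\ge\dots\ge y_c\ge0\}$, we have $0<H\le(c+1)(c+2)\gamma$. So all wages are positive on $D$, and
$$W_{F_g}<q_gP_g,\qquad W_0\ge(c+4)\gamma. \tag{4}$$
Fan $F_g$ values goods $1,\dots,g$ at $1+\eta$. All other true utilities equal $1$.

Let $\mathcal O$ consist of the economies in a small open neighborhood of this one in which $j(i)$ is the only truly best good of each class $i\ne0$ at prices $u_0$. This set is open. It is nonempty, since we may raise each such $u_{i,j(i)}$ slightly.

**Competitive wages.** In the base economy, the true utilities lie in the set of positive multiples of $(\mathbf 1+\eta y,\mathbf 1)$, $y\in D$. This set is defined by inequalities of the form $p_j\le\alpha p_l$, so it is closed under coordinatewise maximum. By Lemma 3.1, it contains all competitive prices. Eq. (4) and Lemma A.2 then give $y=0$.

By the closed graph property, all competitive equilibria of nearby economies have wages near those at $y=0$. By Eq. (4), the anchor's income then exceeds the value of all goods other than the staple, so it buys the staple. Lemma A.2 gives $p\propto u_0$ throughout $\mathcal O$. The share of class $0$ tends to $1$ as $\gamma\to0$, which proves part 1.

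**The incentive conditions.** Given $\sigma$, define $y^\circ\in D$ by
$$y^\circ_i-y^\circ_{i+1}=\gamma+\big(1-(c+1)\gamma\big)\sigma_i\qquad(0\le i\le c).$$
Put $P^\circ=\mathbf 1+\eta y^\circ$, $K=\gamma/(2\eta^2)$, $h=\eta^{3/2}$ and $\rho=\eta^{1/2}$. The blocs constructed below will have
$$E_g(P)=K(P_g^\circ-P_g)-\sum_i\xi_{gi}W_{s_i}(P),\qquad \xi_{gi}\in[0,1]. \tag{5}$$
We first check (C1), (C2) and (C4) for all such functions in the base economy. All estimates are as $\eta\to0$, uniformly in $\sigma$ and $\xi$.

The sum in Eq. (5) has gradient $O(1/\eta)=o(\rho K)$, and value $O(1)$ at $P^\circ$. Hence $E$ has a unique zero $P^*=P^\circ+O(\eta^2)$, and (C2) holds. On $\Pi$ we have $y=y^\circ+o(1)\in D$. Since $Kh\to\infty$, (C1) holds.

Bloc $g$ will contain only organizers and the fans $F_g$. An organizer has $0\le\pi\le\eta$, so
$$K\pi\le\frac{\gamma}{2\eta},\qquad S\ge\frac{\gamma}{\eta}-O(1).$$
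A fan has $\pi=-\eta(y^\circ_{g-1}-y^\circ_g)+o(\eta)$, so
$$K\pi\le-\frac{\gamma^2}{2\eta}+o(1/\eta),\qquad S=-\frac{f\gamma(c+2)}{\eta}+O(1)\ge-\frac{\gamma^2}{3\eta}-O(1).$$
In both cases, the term of (C4) containing $\rho$ is $o(1/\eta)$. Thus (C4) holds strictly for small $\eta$, which we now fix.

The inequalities in (C1) and (C4), and the gradient bound behind (C2), are strict. They depend continuously on the economy and on $(\sigma,\xi)$, which ranges over a compact set. After shrinking $\mathcal O$, they hold throughout $\mathcal O$, where we take $\bar p$ to be the restriction of $u_0$ to the ordinary goods.

**The blocs.** Fix an economy in $\mathcal O$. The organizers' wages form a basis of the affine functions of $P$, as they do in the base economy. So there are unique numbers $f_{gi}$ and $\nu_{gi}$ with
$$W_{F_g}+\sum_if_{gi}W_{s_i}=q_gP_g,\qquad \sum_i\nu_{gi}W_{s_i}=K(P^\circ_g-P_g).$$
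The $f_{gi}$ are close to $f$, and the $\nu_{gi}$ are bounded uniformly in $\sigma$.

Let bloc $g$ consist of all of $F_g$ and $\lfloor Nf_{gi}+\nu_{gi}\rfloor$ households of each class $s_i$. Since $0<cf<1$, disjoint blocs of these sizes exist for all large $N$. They satisfy Eq. (5), with $\xi_{gi}$ the rounding errors.

It remains to check (C3). We have $P_g^*>u_{0g}$, and no fan is an outsider. So the staple is truly best for all outsiders, and every ordinary good is truly best for class $0$. By Eq. (4), class $0$ can buy all ordinary goods other than the staple. Let all remaining outsider income go to the staple. This clears its market, because $\sum_iW_i=p\cdot q$ and $E(P^*)=0$.

Theorem 4.1 now gives a self-enforcing outcome with wages $W(P^*)$. For $\gamma$, $\eta$ and the neighborhood small enough, $W(P^*)$ is as close to $\sigma$ as we wish. Likewise, all prices, reports and true utilities are as close to $1$ as we wish. Parts 2 and 3 follow. ∎

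### A.3 Proof of Theorem 5.2

**The base economy.** Let $\gamma$ be small, $f=\gamma/2$, and
$$q=\big(f,\ (1-f)(1-2\gamma),\ 2(1-f)\gamma\big).$$
Lemma A.1, with $\ell_1=e_1$, gives a technology with the wages of Eq. (3). Set
$$u_1=u_3=(1+\eta\gamma,\,1,\,1),\qquad u_2=(1+\eta(1-\gamma),\,1,\,1).$$
Class 3 is the anchor, class 2 is the fan class, and good 2 is the staple.

Put $K=\eta^{-2}$, $h=\eta^{3/2}$, $\rho=\eta^{1/2}$ and $p^\circ=(1+\eta(1-2\gamma),1,1)$. For the target prices $p^\circ$,
$$K\pi_{11}=\frac{1-3\gamma+o(1)}{\eta},\quad S_{11}=\frac{1+o(1)}{\eta},\qquad K\pi_{21}=\frac{-\gamma+o(1)}{\eta},\quad S_{21}=\frac{-f+o(1)}{\eta}.$$
Fix $\eta$ so small that (C1) and (C4) hold strictly, and $\partial W_1/\partial P=1/\eta<\rho K$. These inequalities persist for nearby economies and for target prices near $p^\circ$.

**The bloc.** In a nearby economy, write $W(p)=pT^{-1}$ and $\alpha_i=\partial W_i/\partial p_1$. Put $f'=(q_1-\alpha_2)/\alpha_1$, which equals $f$ in the base economy.

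Let the bloc consist of class 2 and $n_1=\lfloor Nf'-K/\alpha_1\rfloor$ households of class 1. This is possible for large $N$. The slope of $E_1$ then lies in $(-K-\alpha_1,-K]$. Define the target prices $p^N$ by the linear equations
$$\frac{n_1}{N}W_1(p)+W_2(p)=q_1p_1,\qquad W_3(p)=q_3p_3,\qquad p_2=1. \tag{6}$$

Consider Eq. (6) in the base economy, with $f$ in place of $n_1/N$. The linear form $fW_1+W_2-q_1p_1$ vanishes on the plane $p_2=p_3$. It is not identically zero, because $p_1=\sum_i T_{i1}W_i$ and $T_{31}>0$. So the first equation says that $p_2=p_3$. The others then give the unique solution $p^\circ$.

The system is therefore nonsingular for nearby economies and large $N$. Its solution $p^N$ converges to a vector $p^\infty$ that is close to $p^\circ$ and continuous in $T$. Conditions (C1), (C2) and (C4) hold with $(P^*,\bar p)=p^N$.

**The open set.** Let $\mathcal O$ consist of the nearby economies in which:

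- good 2 is the only truly best good of class 1, both at $p^\infty$ and at the prices $u_3$;
- good 3 is the only truly best good of class 3 at $p^\infty$.

This set is open. It is nonempty, since we may raise $u_{12}$ and $u_{33}$ slightly. For large $N$, let class 3 buy good 3, and let the outsiders of class 1 buy good 2. Eq. (6) and the identity $\sum_iW_i=p\cdot q$ give (C3). Theorem 4.1 yields part 2, with the share of class 1 close to $1-2\gamma$.

**Competitive wages.** In the base economy, Lemma 3.1 confines competitive prices to multiples of $(1+\eta y,1,1)$ with $\gamma\le y\le1-\gamma$. Lemma A.2 then gives $y=\gamma$.

In nearby economies, competitive prices are close to these. Class 2 buys only good 1 and cannot afford all of it. Class 1 cannot afford all of good 2, so class 3 buys some. Lemma A.2 gives $p\propto u_3$ throughout $\mathcal O$, and the share of class 1 is close to $\gamma$. ∎

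## B Section 6 details

### B.1 Proof of Theorem 6.1

Rescale goods so that column $j$ of $T$ is $\frac12(1+\theta_j,1-\theta_j)$. The numbers $\theta_j\in(-1,1)$ are distinct and nonzero. Write wages as $w(t)=(1+t,1-t)$, so that $p_j(t)=1+\theta_jt$.

Let $e$ be the demand for labor 1 minus the demand for labor 2. A unit of money spent on good $j$ adds $s_j(t)=\theta_j/p_j(t)$ to $e$, and $s_j(t)$ increases with $\theta_j$. When all income is spent, the labor markets clear exactly if $e=0$, or $t=-1$ and $e\le0$, or $t=1$ and $e\ge0$.

Let the given outcomes have wages $w(t_N)$, with $t_N\to t^*\in(-1,1)$. The values of $e$ allowed by the reports form a compact interval that is upper hemicontinuous in $t$. Since equilibrium wages are unique, all these values are positive for $t<t_N$ and negative for $t>t_N$.

Suppose that the limit is not competitive. Then in the limit some class $i$ consumes a good $j$, while another good $l$ gives it strictly more true utility per unit of money. Exchanging the two classes if necessary, assume $\theta_l<\theta_j$. Individual bundles are bounded, so for large $N$ at least two households of class $i$ hold $j$. Call these holders *tempted*.

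**Step 1: every household holds only its reported-best good of largest $\theta$.** Otherwise, some household $b$ could shift a little money among reported-best goods and raise $e$. A tempted household other than $b$ could restore $e=0$ by shifting money from $j$ to $l$, and would gain.

Let $j(b)$ be the good held by household $b$, and $i(b)$ its class. Put
$$\phi(t)=\sum_b w_{i(b)}(t)\,s_{j(b)}(t),$$
so that $\phi(t_N)=0$. As $t$ falls, goods of larger $\theta$ become relatively cheaper. Hence there is a least $t'\in[-1,t_N)$ such that, on $(t',t_N)$, each $j(b)$ is the only reported-best good of $b$. On $[t',t_N]$ we have $\phi\ge0$.

**Step 2: $\phi$ is bounded on an interval of fixed length.** Near $t^*$, both wages and all differences between distinct $s$-values are bounded away from zero. So there is a $z>0$, independent of $N$, such that any household can change $e$ by $z$ in absolute value by moving money from its good to any other given good.

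A tempted household that cancels $e=z$ by moving money from $j$ to $l$ gains an amount bounded away from zero. Its loss from the change in wages is $O(|t-t_N|)$. So there is a small $\Delta>0$, independent of $N$, with the following property. For $t\in[t_N-\Delta,t_N]$, the reports do not allow the value $e=z$ while some tempted household buys only $j$.

By continuity, $\phi<z$ on $[\max(t',t_N-\Delta),\,t_N]$. Suppose that $t'\ge t_N-\Delta$. At $t'$, some household $b$ has a second reported-best good, necessarily of larger $\theta$. Shifting its money produces the value $e=z$, while a tempted household other than $b$ still buys only $j$. This is impossible. Hence $t'<t_N-\Delta$, and $0\le\phi<z$ on $[t_N-\Delta,t_N]$.

**Step 3: class 2 holds two different goods.** Along a subsequence, the fraction of class $k$ holding good $g$ tends to a limit $f_{kg}$. Dividing $\phi$ by $N$ gives
$$\sum_g\theta_g\,\frac{f_{1g}(1+t)+f_{2g}(1-t)}{1+\theta_gt}=0$$
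on an interval, and hence identically. The poles $-1/\theta_g$ are distinct, so each numerator equals $\mu_g(1+\theta_gt)$, where $\mu_g=f_{1g}+f_{2g}$. Thus $f_{2g}=\mu_g(1-\theta_g)/2$ and $\sum_g\mu_g\theta_g=0$.

It follows that there are goods, labelled $+$ and $-$, with $\theta_+>0>\theta_-$, each held by at least two households of class 2 for large $N$ in the subsequence. Fix such an $N$.

**Step 4: one of these households gains.** Evaluate the following quantities at $t_N$:
$$\beta_\pm=\frac{u_{2,\pm}}{p_\pm},\qquad \chi_\pm=\frac{1+\theta_\pm}{p_\pm},\qquad \kappa=\frac{-\phi'(t_N)}{s_+-s_-}\ge0.$$
We have $\chi_+>\chi_->0$. The derivative of $u_{2,\pm}(1-t)/p_\pm(t)$ at $t_N$ is $-\beta_\pm\chi_\pm$.

For small $\tau>0$, a class 2 holder of $+$ can bring about $t=t_N-\tau$ by shifting $\kappa\tau+o(\tau)$ to good $-$. This is not profitable, so
$$\kappa(\beta_+-\beta_-)\ge\beta_+\chi_+>0. \tag{7}$$
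In particular $\beta_+>\beta_-$. The argument of Step 1, applied to two class 2 holders of $-$, shows that every household also holds only its reported-best good of *smallest* $\theta$. So there are no ties at $t_N$, and $e=\phi$ just above $t_N$ as well.

A class 2 holder of $-$ can now bring about $t=t_N+\tau$ by shifting $\kappa\tau+o(\tau)$ to good $+$. Its gain is
$$\tau\big(\kappa(\beta_+-\beta_-)-\beta_-\chi_-\big)+o(\tau).$$
By Eq. (7) and $\beta_+\chi_+>\beta_-\chi_-$, this is positive for small $\tau$, a contradiction. ∎

### B.2 Proof of Theorem 6.2

Let $(w,X)$ be the outcome and put $\beta_j=u_j/p_j$. Output is $Nq$, so every good has at least two holders. Draw an arc $j\to l$ if $l$ is reported-best for some holder $b$ of $j$. Then $\beta_j\le\beta_l$, since otherwise a holder of $l$ other than $b$ gains by a small swap with $b$.

Suppose that $\beta$ is not constant, and let $\beta_{\min}$ be its least value. Among the goods with this value, choose a strongly connected component $J$ that no arc enters. Let $\mathcal A$ be the set of holders of goods in $J$. Its members hold nothing outside $J$, and no other household has a reported-best good in $J$.

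Fix a good $l^*$ with $\beta_{l^*}>\beta_{\min}$. Split off a fraction $\delta$ of the labor of one member $a_0\in\mathcal A$, and let its income be spent on $l^*$. Take a market equilibrium $(w',X')$ of this modified economy. As $\delta\to0$, its prices $p'$ tend to $p$, because the original wages are unique. For small $\delta$, output is still $Nq$, and goods that are reported-best at $p'$ were reported-best at $p$. So $\mathcal A$ still buys all of $J$, and spends only $o(1)$ elsewhere.

We claim that $p'_j/p_j$ is constant on $J$. Otherwise, let $J^+\subsetneq J$ be the set where it is largest. A household buying from $J^+$ at $p'$ had no reported-best good in $J\setminus J^+$ at $p$. It therefore spent everything on $J^+$ in $X$. By strong connectivity, some holder of a good in $J^+$ did have such a reported-best good, and has now left $J^+$. Spending on $J^+$ thus falls by an amount bounded away from zero, which is impossible for small $\delta$.

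Scale so that $p'=p$ on $J$. Each member of $\mathcal A$ still buys in $J$, so it keeps all its reported-best goods there. Since $\mathcal A$ buys all of $J$ and some of $l^*$, its total income has risen. Choose a member $a$ whose income has risen.

Keep all purchases of $X'$ outside $J$, but assign the forced purchase of $l^*$ to $a$, and return the split-off income to $a_0$. The sums that members must now spend in $J$ differ from those in $X$ by $o(1)$, and have the same total. Starting from $X$, these differences can be absorbed by shifting money along directed paths in $J$. In the resulting allocation, everyone except $a$ buys reported-best goods, so $a$ can bring it about.

Household $a$ buys goods in $J$, the good $l^*$, and possibly other goods that are reported-best for it at both $p$ and $p'$. The prices of these last goods are unchanged. So $a$ receives at least $\beta_{\min}$ per unit of a larger income, whereas in $X$ it received exactly $\beta_{\min}$ per unit. This contradicts Definition 2.1. Hence $\beta$ is constant, and every household buys truly best goods. ∎
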